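# Testing partial tail correlation at structural zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial tail correlation is used to decide which edges are missing from a graph of extremes. We ask how its test behaves when an edge is missing from the transformed-linear model that generates the data. At such a *structural zero* the asymptotic variance vanishes, and the existing theory does not determine the level. We show that the test can fail completely. In the extremal AR(1) model on which it was evaluated, it rejects true null hypotheses with probability tending to one, for every intermediate number $k$ of exceedances. We then construct a test from an affine equivariant estimator of the tail pairwise dependence matrix. At structural zeros it has exact asymptotic level for every tail index $\alpha$ and every intermediate $k$, with no second-order condition. Its statistic is asymptotically standard normal there if and only if $\alpha\ge2$ or $k/\sqrt n\to\infty$. For $\alpha=2$, the test is also valid at nondegenerate zeros under a bias condition. For Pareto-type innovations with $\alpha=2$, it detects a weak edge at the rate $\{n^{-1}\log\min(k,n/k)\}^{1/2}$ instead of $k^{-1/2}$.

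## 1 Introduction

The tail pairwise dependence matrix (TPDM) of Cooley and Thibaud (2019) plays the role of a covariance matrix for regularly varying vectors. Kim and Lee (2022) and Gong et al. (2024) use its inverse to define partial tail correlation. Kim and Lee also propose a test of zero partial tail correlation. It is based on a limit $\mathcal N(0,\tau^2)$ at rate $\sqrt k$, where $k$ is the number of exceedances among $n$ observations, and on a second-order condition that restricts $k$. Jiang et al. (2025) relate these zeros to d-separation in recursive transformed-linear models, and use a residual-based variant of the test for causal discovery.

In this work, we study the zeros that such models produce. They all have $\tau=0$, so the limit theorem gives no information about the studentized statistic. This applies to every null pair of the AR(1) model in Section 6.2 of Kim and Lee, and to every d-separation in a recursive model. A similar degeneracy is familiar for the extremal dependence measure under asymptotic independence (Resnick, 2004). Here it occurs even when all pairs of variables are asymptotically dependent.

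Our first result identifies what drives the statistic instead. It is an explicit drift, determined by the means of the coordinates that are *not* extreme. The drift and the standard error shrink together as the threshold rises, so no choice of $k$ removes it.

Our main result is a test that is valid at structural zeros for every intermediate $k$, uniformly in the coefficients of the model. In the standard case $\alpha=2$ it also covers nulls with $\tau>0$, so the user need not know which kind of zero is being tested. The degeneracy then becomes an advantage: weak edges are detected at nearly the parametric rate, however slowly $k$ grows.

The construction borrows from robust statistics. The estimator is a thresholded version of the scatter estimator of Tyler (1987), applied to differences as in Dümbgen (1998). Symmetrized scatter functionals are known to be block diagonal under independence (Oja et al., 2006; Nordhausen and Tyler, 2015), and the latter paper applies this to graphical models. Conditioning on magnitudes in a self-normalized sum goes back to Efron (1969), and non-normal limits of such sums to Logan et al. (1973). Those results concern a fixed distribution. Our threshold diverges, the usual asymptotic variance is zero, and the estimator has to be analysed on a scale smaller than $k^{-1/2}$.

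Section 2 gives the background. Section 3 introduces structural zeros and proves that the existing test can fail at them. Section 4 presents the estimator, and Section 5 the test and its power. The longest proof is in Appendices A and B.

## 2 Background

Throughout, the dimension $p$ is fixed and $k=k_n$ is intermediate, meaning $k\to\infty$ and $k/n\to0$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $e_1,\dots,e_p$ for the standard basis, and $\lesssim$ for inequality up to a constant.

### 2.1 Partial Tail Correlation and Its Test

Let $X\in(0,\infty)^p$ be regularly varying with tail index $\alpha>0$. Let $H$ be its angular measure for the Euclidean norm, with total mass $m$. The TPDM and its inverse are
$$\Sigma=\int ww^\top H(dw),\qquad \Theta=\Sigma^{-1}.$$
For $K=\{i,j\}$ with complement $L$, the partial tail correlation is $\rho_{ij|L}=-\Theta_{ij}/(\Theta_{ii}\Theta_{jj})^{1/2}$. The residuals of the tail regression on $X_L$ are given by the columns $A_1,A_2$ of
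$$A=[\,I,\ -\Sigma_{KL}\Sigma_{LL}^{-1}\,]^\top=\Theta_{\cdot K}\Theta_{KK}^{-1}.$$

For a sample $X^{(1)},\dots,X^{(n)}$, put $R_l=|X^{(l)}|$ and $W_l=X^{(l)}/R_l$. Let $I_l$ indicate that $R_l$ is at least the $k$th largest radius $R_{(k)}$. Let $\widehat\Theta$ and $\widehat A$ be computed from $\widehat\Sigma=(m/k)\sum_lW_lW_l^\top I_l$. The statistic of Kim and Lee can be written as
$$z_{n,k}=\frac{|\sum_l\hat a_l|}{(\sum_l\hat a_l^2)^{1/2}},\qquad \hat a_l=(\widehat A_1^\top W_l)(\widehat A_2^\top W_l)I_l. \tag{1}$$
It is compared with a normal quantile. Under $\rho_{ij|L}=0$, the variance in their limit theorem is
$$\tau^2=\frac{m}{\Theta_{ii}^2\Theta_{jj}^2}\int(\Theta w)_i^2(\Theta w)_j^2\,H(dw). \tag{2}$$

### 2.2 Transformed-Linear Models

Let $t(y)=\log(1+e^y)$ act componentwise. We use the elementary relations
$$t(y)-y=t(-y),\qquad y^+\le t(y)\le y^++\log2,\qquad t(y+h)\le t(y)+h^+. \tag{3}$$
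The following assumption is in force throughout.

**Assumption 2.1.** The observations are i.i.d. copies of $X$, and $\Sigma$ has full rank. The preimage $Y=t^{-1}(X)$ is regularly varying with the same limit measure as $X$.

The last requirement follows from the lower tail condition of Cooley and Thibaud (2019), which Kim and Lee also impose. The main example is
$$X=t(Y),\qquad Y=C\xi,\qquad B=C^{-1}. \tag{4}$$
Here $C$ is a nonnegative invertible matrix with columns $C_1,\dots,C_p$. The $\xi_r$ are i.i.d., their upper tail is regularly varying with tail index $\alpha$, and $P(\xi_1<-x)=o\{P(\xi_1>x)\}$. The angular measure can be normalized to have mass $|C_r|^\alpha$ at $C_r/|C_r|$, and then
$$\Theta=B^\top\operatorname{diag}(|C_r|^{2-\alpha})B. \tag{5}$$
The model is *recursive* if $B=I-\Phi$, where $\Phi\ge0$ and $\Phi_{ra}>0$ exactly for the edges $a\to r$ of a directed acyclic graph.

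## 3 Structural Zeros

### 3.1 Definition and Degeneracy

**Definition 3.1.** The pair $\{i,j\}$ is a *structural zero* if there is a direct sum decomposition $\mathbb R^p=E'\oplus E''$, with $e_i\in E'$ and $e_j\in E''$, such that the components $Y'\in E'$ and $Y''\in E''$ of $Y$ are independent.

The subspaces need not be orthogonal or known, and the angular measure need not be discrete.

**Proposition 3.1.**

(i) *At a structural zero, $\rho_{ij|L}=0$ and $\tau=0$.*

(ii) *In model (4), $\{i,j\}$ is a structural zero if $B_{ri}B_{rj}=0$ for all $r$.*

(iii) *In a recursive model, if a set $L$ d-separates $i$ and $j$, then $\{i,j\}$ is a structural zero of the subvector indexed by $\{i,j\}\cup L$.*

*Proof.* (i) The independent vectors $Y'$ and $Y''$ are linear images of $Y$. Hence $P(|Y'|>x,|Y''|>x)\lesssim P(|Y|>x)^2$, and $H$ is concentrated on $E'\cup E''$. If $a\perp E''$, it follows that $\Sigma a=\int w(w^\top a)H(dw)\in E'$. Comparing dimensions gives $\Theta E'=(E'')^\perp$, and likewise $\Theta E''=(E')^\perp$. Thus $(\Theta w)_i=0$ on $E''$ and $(\Theta w)_j=0$ on $E'$. Taking $w=e_j$ gives $\Theta_{ij}=0$, and (2) gives $\tau=0$.

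(ii) Let $E'$ be spanned by the $C_r$ with $B_{ri}\ne0$, and $E''$ by the other columns. Then use $e_a=\sum_rB_{ra}C_r$ for $a=i,j$.

(iii) Restrict the model to the smallest ancestral set containing $\{i,j\}\cup L$. By Lauritzen et al. (1990), d-separation is equivalent to separation in the moral graph of this set. The vertices outside $L$ therefore split into sets $V'\ni i$ and $V''\ni j$ with no moral edge between them. The support of a row of $B$ is complete in the moral graph, so it cannot meet both sets.

Let $E'$ be spanned by the $C_r$ for which row $r$ meets $V'$, and $E''$ by the other columns. Then $e_a\in E'$ for $a\in V'$, and $e_a\in E''$ for $a\in V''$. The kernel of the projection onto the coordinates $\{i,j\}\cup L$ is thus the sum of a subspace of $E'$ and a subspace of $E''$. Consequently, the images of $E'$ and $E''$ are complementary, and they satisfy Definition 3.1. ∎

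### 3.2 The Existing Test at a Structural Zero

In model (4), a large value of $\xi_r$ does not affect the coordinates $a$ with $C_{ar}=0$. On these coordinates, the difference between $X_a$ and $Y_a$ persists. Define
$$\mu_r=EY+\sum_{a:\,C_{ar}=0}E[t(-Y_a)]\,e_a,\qquad
\Delta_{ij}=\sum_{r=1}^p|C_r|\,\{B_{ri}(\Theta\mu_r)_j+B_{rj}(\Theta\mu_r)_i\}.$$

**Theorem 3.2.** *Consider model (4) with $\alpha>1$ and $B_{ri}B_{rj}=0$ for all $r$. If $\Delta_{ij}\neq0$, then $z_{n,k}\to\infty$ in probability for every intermediate sequence $k$.*

*Proof.* Put $R=|X|$ and choose $u$ with $nP(R>u)\sim k$, so that $R_{(k)}/u\to1$ in probability. Let
$$\zeta=BX=\xi+Bt(-Y),\qquad f_{rs}=u\,\zeta_r\zeta_s/R^2\quad(r\ne s).$$

We first show that $f_{rs}$ is uniformly integrable over the exceedances. By (3), there is $c>0$ such that, for large $u$, the event $R>u/2$ forces $\xi_q>cu$ for some $q$. In that case (3) also gives $|\zeta_s|\lesssim\eta_q:=1+\sum_{a\ne q}|\xi_a|$ for all $s\ne q$. Since $|\zeta|\lesssim R$ and one of $r,s$ differs from $q$, we get $|f_{rs}|\lesssim\eta_q$. The variable $\eta_q$ is integrable and independent of $\xi_q$. Therefore
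$$\lim_{x\to\infty}\limsup_n\frac nkE\big[|f_{rs}|;\,R>u/2,\ |f_{rs}|>x\big]=0. \tag{6}$$

Given $R>u$, asymptotically exactly one innovation is large, and it is $\xi_q$ with probability $|C_q|^\alpha/m$. In that case, $R/u$ and $|C_q|\zeta_q/u$ converge jointly in law to the same Pareto variable $\Lambda$, with $E\Lambda^{-1}=\alpha/(\alpha+1)$. In the limit, the other innovations keep their law and are independent of $\Lambda$. Also, $t(-Y_a)\to0$ if $C_{aq}>0$. Thus for $s\ne q$, the limit of $\zeta_s$ is independent of $\Lambda$ and has mean $(B\mu_q)_s$.

By (6), the weak law of large numbers applies to $f_{rs}$ over the exceedances of $u$. Replacing $u$ by $R_{(k)}$ changes $o_P(k)$ terms, which is negligible by (6). So $\Gamma=B\widehat\Sigma B^\top$ satisfies, in probability,
$$\Gamma_{rr}\to|C_r|^{\alpha-2},\qquad u\Gamma_{rs}\to\frac{\alpha}{\alpha+1}\big\{|C_r|^{\alpha-1}(B\mu_r)_s+|C_s|^{\alpha-1}(B\mu_s)_r\big\}\quad(r\ne s).$$

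For $r\ne s$ we have $(\Gamma^{-1})_{rs}=-\Gamma_{rs}/(\Gamma_{rr}\Gamma_{ss})+O_P(u^{-2})$. The diagonal of $\Gamma^{-1}$ does not contribute to $\widehat\Theta_{ij}=(B^\top\Gamma^{-1}B)_{ij}$. With (5), this yields $u\widehat\Theta_{ij}\to-\alpha\Delta_{ij}/(\alpha+1)$, and hence
$$\frac uk\sum_l\hat a_l=\frac um\big[\widehat\Theta_{KK}^{-1}\big]_{12}\ \xrightarrow{P}\ \frac{\alpha\,\Delta_{ij}}{(\alpha+1)\,m\,\Theta_{ii}\Theta_{jj}}\ne0.$$

It remains to bound the denominator of (1). The two columns of $C^\top\widehat A=\Gamma^{-1}B_{\cdot K}\widehat\Theta_{KK}^{-1}$ lie within $O_P(1/u)$ of stochastically bounded vectors with disjoint supports. Thus, uniformly in $l$,
$$u|\hat a_l|\le O_P(1)\Big(1+\sum_{r\ne s}|f_{rs}^{(l)}|\Big)I_l.$$
For fixed $x$, the values $f_{rs}^{(l)}I_l$ of modulus at most $x$ have Euclidean norm $O_P(\sqrt k)$. The norm of the others is at most the sum of their moduli, which is controlled by (6). Therefore $(u/k)(\sum_l\hat a_l^2)^{1/2}\to0$ in probability. ∎

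Kim and Lee simulate from the AR(1) model $C_{ar}=\phi^{a-r}1\{a\ge r\}$. Their innovations are $\xi_r=t^{-1}(Z_r)$, where $Z_r+\delta$ is standard Pareto with index 2. They take $p=15$, and $\delta=0.9352$ to center $\xi_r$. No choice of the shift makes the test valid.

**Corollary 3.3.** *In this model, let $0<\phi<1$, $\delta<1$ and $K=\{1,j\}$ with $3\le j<p$. Then $\rho_{1j|L}=0$, but $z_{n,k}\to\infty$ in probability for every intermediate sequence $k$.*

*Proof.* The nonzero entries of $B$ are $B_{rr}=1$ and $B_{r+1,r}=-\phi$, and $\Theta=B^\top B$. Put $\kappa_a=Et(-Y_a)$ and $\omega_r=|C_r|-\phi|C_{r+1}|$. Substitution gives
$$\Delta_{1j}=\omega_1(1-\phi)E\xi_1+\omega_j\big\{(1-\phi)E\xi_1+(1+\phi^2)\kappa_1-\phi\kappa_2\big\}.$$
Since $|C_r|^2=1+\phi^2|C_{r+1}|^2$, we have $\omega_r=(|C_r|+\phi|C_{r+1}|)^{-1}$, and so $\omega_j\ge\omega_1>0$.

By (3), $\kappa_2\le(1+\phi)\kappa_1$. The braces are therefore at least $(1-\phi)(E\xi_1+\kappa_1)=(1-\phi)EZ_1$, and
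$$\Delta_{1j}\ge(1-\phi)\,\omega_1(E\xi_1+EZ_1).$$
Finally, $EZ_1=2-\delta>1$ and $E\xi_1\ge E\log Z_1>\int_0^\infty 2(1+x)^{-3}\log x\,dx=-1$. Hence $\Delta_{1j}>0$. ∎

In particular, when $p\geq 4$, the Bonferroni graph built from (1) contains false edges with probability tending to one. This is an asymptotic statement. It does not contradict Table 1 of Kim and Lee, which concerns $K=\{2,4\}$ and $k\le400$. We have not evaluated $\Delta_{24}$.

## 4 Equivariant Estimation of the TPDM

### 4.1 The Estimator

We make two changes to $\widehat\Sigma$. First, we use the transformed-linear differences
$$D_l=t^{-1}(X^{(2l)})-t^{-1}(X^{(2l-1)}),\qquad 1\le l\le N=\lfloor n/2\rfloor.$$
A sum of independent regularly varying vectors has the sum of their limit measures as its limit measure (Resnick, 2007, Section 7.3). So a generic difference $D$ is regularly varying, and its angular probability measure $H_0$ is the symmetrization of $H/m$. In particular, $\int ww^\top dH_0=\Sigma/m$.

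Second, we measure the radius in the norm defined by the estimator itself. Fix a smooth nondecreasing function $\chi$ that equals 0 on $[0,1/2]$ and 1 on $[1,\infty)$. Put $\psi(s)=\chi(s)/s$, with $\psi(0)=0$. Let $\widehat S$ be the positive definite solution of
$$S=\frac pk\sum_{l=1}^N\psi(D_l^\top S^{-1}D_l)\,D_lD_l^\top. \tag{7}$$
Multiplying by $S^{-1}$ and taking traces gives $\sum_l\chi(D_l^\top\widehat S^{-1}D_l)=k$, so $k$ is a smoothed number of exceedances. If every $D_l$ is replaced by $GD_l$ with $G$ invertible, then $\widehat S$ becomes $G\widehat SG^\top$.

At a structural zero, differencing makes the two independent components symmetric. The adapted norm makes the weights nearly invariant when one component changes sign, which Euclidean weights in general are not.

### 4.2 Consistency of $\widehat S$

Let $\bar F(x)=P(|D|>x)$, choose $u=u_n$ with $N\bar F(u)\sim k$, and put $y_l=D_l/u$. Define
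$$M_n(S)=\frac pk\sum_l\psi(y_l^\top S^{-1}y_l)y_ly_l^\top,\qquad
M(S)=pc_\alpha\int(w^\top S^{-1}w)^{\alpha/2-1}ww^\top H_0(dw),$$
where $c_\alpha=(\alpha/2)\int_0^\infty\chi(s)s^{-\alpha/2-1}ds$. The equation $S=M(S)$ is a form of the change of density of Lewis (1978). The convexity argument below is standard for scatter estimators; see Dümbgen et al. (2015).

**Proposition 4.1.** *The map $M$ has a unique positive definite fixed point $S_0$, and the derivative $J$ of $S\mapsto S-M(S)$ at $S_0$ is invertible. With probability tending to one, (7) has a unique solution, and $\widehat S/u^2\to S_0$ in probability. If $\alpha=2$, then $S_0$ is a positive multiple of $\Sigma$.*

*Proof.* The function
$$\ell(S)=\frac{2pc_\alpha}{\alpha}\int(w^\top S^{-1}w)^{\alpha/2}H_0(dw)+\log\det S$$
has gradient $S^{-1}\{S-M(S)\}S^{-1}$. Since the support of $H_0$ spans $\mathbb R^p$, the integral is at least a constant times $\lambda_{\max}(S^{-1})^{\alpha/2}$. So $\ell$ tends to infinity outside compact sets of positive definite matrices, and it attains its minimum.

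Any two distinct positive definite matrices lie on a curve $S_x=Ge^{-xU}G^\top$ with $U\ne0$ symmetric. Along it, $\log\det S_x$ is affine and $\log(w^\top S_x^{-1}w)$ is convex. The second derivative of $(w^\top S_x^{-1}w)^{\alpha/2}$ is positive unless $UG^{-1}w=0$. Hence $\ell$ has positive second derivative on every such curve. Its critical point $S_0$ is therefore unique and nondegenerate, so $J$ is invertible.

For $S$ in a compact set, $\psi(y^\top S^{-1}y)yy^\top$ and its first two $S$-derivatives are bounded, are continuous in $y$, and vanish near $y=0$. Regular variation and radial integration give $EM_n(S)\to M(S)$, and the variance is $O(1/k)$. The same holds for first derivatives. The bounds on the derivatives give equicontinuity, so
$$M_n\to M\quad\text{in probability, in }C^1\text{ on compact sets.} \tag{8}$$
Thus $S\mapsto S-J^{-1}\{S-M_n(S)\}$ is, with probability tending to one, a contraction of any sufficiently small fixed ball around $S_0$ into itself. This gives a consistent solution, at which $S-M_n(S)$ has invertible derivative.

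The solutions are the critical points of $(p/k)\sum_l\varrho(y_l^\top S^{-1}y_l)+\log\det S$, where $\varrho'=\psi$. This function is convex along the curves $S_x$, because $\varrho(e^x)$ is convex and nondecreasing. A nondegenerate critical point is therefore the only one. Finally, for $\alpha=2$, the map $M$ is the constant $pc_2\Sigma/m$. ∎

In the remaining proofs, $\widehat S$ denotes the rescaled matrix $\widehat S/u^2$, and $D_l$ is replaced by $y_l$. This does not change the test defined next.

## 5 Hypothesis Test for $\rho_{ij|L}$

Define
$$\hat g_l=\psi(D_l^\top\widehat S^{-1}D_l)\,(\widehat S^{-1}D_l)_i\,(\widehat S^{-1}D_l)_j,\qquad T_{n,k}=-\frac{\sum_l\hat g_l}{(\sum_l\hat g_l^2)^{1/2}}.$$
By (7), $\sum_l\hat g_l=(k/p)(\widehat S^{-1})_{ij}$. With independent fair signs $\epsilon_l$, define the p-value
$$\pi_{n,k}=P\Big(\Big|\sum_l\epsilon_l\hat g_l\Big|\ge\Big|\sum_l\hat g_l\Big|\ \Big|\ \text{data}\Big).$$
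The matrix $\widehat S$ is not recomputed when the signs are drawn. If the statistic is undefined, set $T_{n,k}=0$ and $\pi_{n,k}=1$. The procedure uses neither $\alpha$ nor $m$.

### 5.1 Level

The following theorem is our main result. It is proved in Appendix B.

**Theorem 5.1.** *Let $\{i,j\}$ be a structural zero, let $\alpha>0$, and let $k$ be any intermediate sequence.*

(i) *The p-value $\pi_{n,k}$ converges in law to the uniform distribution on $[0,1]$.*

(ii) *We have $T_{n,k}\Rightarrow\mathcal N(0,1)$ if and only if $\alpha\ge2$ or $k/\sqrt n\to\infty$.*

*Both statements remain true if $Y$ is replaced by $G_nY$, for any invertible matrices $G_n$ with $G_n^{-1}e_i\in E'$ and $G_n^{-1}e_j\in E''$.*

In model (4), the level is thus asymptotically correct uniformly over all $C$ with $B_{ri}B_{rj}=0$ for every $r$, however ill-conditioned. Part (ii) reverses the usual advice on thresholds: for $\alpha<2$, normality requires $k$ to be large.

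We next consider $\alpha=2$ and $\tau>0$. Here the null hypothesis holds only in the limit, so we impose a bias condition. Put $Q=D^\top\Theta D$ and
$$\Sigma(x)=\frac{p\,E[\chi(Q/x)DD^\top/Q]}{E\chi(Q/x)}.$$
Regular variation with $\alpha=2$ gives $\Sigma(x)\to\Sigma$. Let $x_n$ solve $NE\chi(Q/x_n)=k$. The condition is
$$\sqrt k\,\{\Sigma(x_n)-\Sigma\}\to0. \tag{9}$$
It always holds if $k$ grows slowly enough.

**Theorem 5.2.** *Let $\alpha=2$, $\rho_{ij|L}=0$ and $\tau>0$. Under (9), $T_{n,k}\Rightarrow\mathcal N(0,1)$ and $\pi_{n,k}$ is asymptotically uniform.*

*Proof.* Choose $u$ so that $u^2S_0=x_n\Sigma$. This choice is admissible, because
$$k=NE\chi(y_1^\top S_0^{-1}y_1)\sim N\bar F(u)\operatorname{tr}\{S_0^{-1}M(S_0)\}/p=N\bar F(u).$$
Condition (9) now says that $EM_n(S_0)=S_0+o(k^{-1/2})$. Since $M$ is constant, (8) gives $\widehat S=M_n(S_0)+o_P(|\widehat S-S_0|)$. Hence $\widehat S-S_0=O_P(k^{-1/2})$ and $\widehat S=M_n(S_0)+o_P(k^{-1/2})$.

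Let $g_l$ be $\hat g_l$ with $S_0$ in place of $\widehat S$. Expanding $\widehat S^{-1}$ and using $(S_0^{-1})_{ij}=0$, we obtain
$$-\sum_l\hat g_l=\sum_lg_l+o_P(\sqrt k).$$
The $g_l$ are bounded and i.i.d., and $NEg_1=o(\sqrt k)$. The quantities $NEg_1^2/k$ and $\sum_l\hat g_l^2/k$ have a common limit, which is positive by (2). Lindeberg's theorem gives the limit of $T_{n,k}$. Since $\max_l|\hat g_l|=O_P(1)$, it also applies conditionally to the sum with random signs, which gives the limit of $\pi_{n,k}$. ∎

### 5.2 Power

Hoeffding's inequality gives $\pi_{n,k}\le2\exp(-T_{n,k}^2/2)$, so both calibrations reject when $|T_{n,k}|\to\infty$. For $\alpha=2$, this happens at every fixed alternative, by Proposition 4.1 and $\sum_l\hat g_l^2=O_P(k)$.

Near a structural zero, much weaker alternatives can be detected. Take a recursive model with $P(\xi_1>x)\sim x^{-2}$, in which $i$ and $j$ are not adjacent, have no common child, and $j$ is not an ancestor of $i$. Add the edge $i\to j$ with weight $\theta_n\downarrow0$. By (5), $\Theta_{ij}=-\theta_n$, so the partial tail correlation has order $\theta_n$. Put
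$$\sigma_n=\{n^{-1}\log\min(k,n/k)\}^{1/2}.$$

**Theorem 5.3.** *For every intermediate sequence $k$, the following hold.*

(i) *If $\theta_n/\sigma_n\to\infty$, then $T_{n,k}\to\infty$ in probability. If $\theta_n/\sigma_n\to0$, then $T_{n,k}\Rightarrow\mathcal N(0,1)$.*

(ii) *Suppose $\xi_1$ has finite Fisher information for location and $\theta_n\sqrt{n\log n}\to0$. Then the power minus the size of any test tends to zero, even if the test uses all observations and knows all other parameters.*

*Proof.* (i) By equivariance, we may compute $y_l$ and $\widehat S$ from the differences of $\xi$, whose law does not involve $\theta_n$. Then $S_0$ is a multiple of the identity. With $B$ the matrix before the edge is added,
$$\hat g_l=\psi(y_l^\top\widehat S^{-1}y_l)\{(Be_i-\theta_ne_j)^\top\widehat S^{-1}y_l\}\{(Be_j)^\top\widehat S^{-1}y_l\}=:\hat g_l^{0}-\theta_n\hat g_l^{1}.$$
The vector $\hat g^0$ is the one obtained under the null. Appendix B shows that $\sum_l\hat g_l^0=O_P(s_n)$ and that $|\hat g^0|$ has exact order $s_n$ in probability, where $s_n$ is defined in (10).

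Since $B_{jj}=1$, the average $k^{-1}\sum_l\hat g_l^1=p^{-1}e_j^\top\widehat S^{-1}Be_j$ has a positive limit, while $|\hat g^1|=O_P(\sqrt k)$. Both claims follow with $s_n/k$ in place of $\sigma_n$. Finally, in (10) we have $u^2\asymp n/k$, $v^2\asymp\min(k,n/k)$ and $V(v)\asymp\log v$. Hence $s_n/k\asymp\sigma_n$.

(ii) The added edge shifts coordinate $j$ of $BY$ by $\theta_nY_i$, which is a function of the other coordinates. With $\mathcal I$ the Fisher information, the squared Hellinger distance for one observation is at most
$$E\min(2,\mathcal I\theta_n^2Y_i^2/4)\lesssim\theta_n^2\log(1/\theta_n)=o(1/n).$$
So the total variation distance between the laws of the two samples tends to zero. ∎

## 6 Discussion

The zeros created by missing edges lie outside the range of the nondegenerate normal theory for partial tail correlation. The existing statistic can diverge at them. After symmetrization and an equivariant choice of norm, they can be tested with any intermediate $k$. For smooth Pareto-type innovations with $\alpha=2$, the detection rate is within a logarithmic factor of the best possible.

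Several limitations remain. Definition 3.1 refers to the observed scale, and nonlinear marginal transformations, including ranks, need not preserve it. Our level results do not cover zeros that have $\tau=0$ but are not structural, such as those that can arise in max-linear models. For $\alpha\ne2$, the matrix $S_0$ need not be proportional to $\Sigma$; the two inverses share the structural zeros but not necessarily the others. Theorem 3.2 concerns the statistic (1), and we make no divergence claim for residual-based variants. Finally, all results are asymptotic, and we have not studied finite-sample performance.

## Appendix A: Preliminary Results

Suppose $E'$ and $E''$ are complementary coordinate subspaces, and $D=D'+D''$ has independent components in them. Choose $v_0$ with $k\bar F(v_0)\to1$, and put
$$v=\min(u,v_0),\quad V(x)=E\min(|D|,x)^2,\quad s_n^2=\frac{kV(v)}{u^2},\quad\lambda_n=\frac{kV(v)}{v^2}. \tag{10}$$
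Then $v\to\infty$ and $\lambda_n\ge k\bar F(v)\sim\max(1,k^2/N)$. By Karamata's theorem, $V(x)/\{x^2\bar F(x)\}$ tends to $2/(2-\alpha)$ if $\alpha<2$, and to infinity otherwise. Therefore
$$\lambda_n\to\infty\iff\alpha\ge2\ \text{ or }\ k/\sqrt n\to\infty. \tag{11}$$

Fix $c_0>0$ and $c_1\ge1$. Let $a\in E'$ and $b\in E''$ be nonrandom unit vectors, which may depend on $n$. Define
$$h_l=1\{|y_l|>c_0\}\frac{|y_l'|\,|y_l''|}{|y_l|^2},\qquad h_l^*=1\{|y_l|>c_1\}\frac{|a^\top y_l|\,|b^\top y_l|}{|y_l|^2}.$$

**Lemma A.1.**

(i) *We have $\sum_lh_l^2=O_P(s_n^2)$ and $\max_lh_l=O_P(s_n/\sqrt{\lambda_n})$.*

(ii) *If $\lambda_n\to\infty$, then $P\{\sum_l(h_l^*)^2\ge cs_n^2\}\to1$ for some $c>0$.*

(iii) *If $\lambda_n$ is bounded, then for every integer $r$,*
$$\lim_{\eta\downarrow0}\liminf_nP\big(\#\{l:h_l^*>\eta s_n\}\ge r\big)=1.$$

*Proof.* (i) We have
$$uh_l\lesssim1\{|D_l'|>c_0u/2\}\min(|D_l''|,u)+1\{|D_l''|>c_0u/2\}\min(|D_l'|,u).$$
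Fix $x\ge1$. Consider the event that, for some $l$, one component exceeds $c_0u/2$ in norm and the other exceeds $xv_0$. By independence, its probability is $\lesssim k\bar F(xv_0)\to x^{-\alpha}$. Outside this event, each $\min(\cdot,u)$ above may be replaced by $x\min(\cdot,v)$. The resulting bounds on $h_l$ are $\lesssim xv/u=xs_n/\sqrt{\lambda_n}$, and their squares have expected sum $\lesssim x^2s_n^2$. Taking $x$ large proves (i).

For the lower bounds, we claim that there are $c,x_0>0$ such that
$$P\big(x<|D'|\le2x,\ |a^\top D'|>cx\big)\ge c\bar F(x) \tag{12}$$
for all $x\ge x_0$ and all unit $a\in E'$, and likewise for $D''$. Otherwise there are violating sequences with $x\to\infty$, $c\to0$ and $a\to a_*$. By the portmanteau theorem, the limit measure of $D$ then vanishes on $\{1<|y'|<2,\ |a_*^\top y|>\varepsilon\}$ for every $\varepsilon>0$. By homogeneity, $a_*^\top w=0$ for $H_0$-almost every $w$. This contradicts full rank.

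Let $\mathcal A_l$ be the event in (12) for $D_l'$, with $x=c_1u$. It is independent of $D''_l$, and $NP(\mathcal A_l)\gtrsim k$. On $\mathcal A_l\cap\{|D_l''|\le v\}$ we have $h_l^*\gtrsim|b^\top D_l''|/u$.

(ii) Apply (12) to $D''$ and sum over the points $x=x_0,2x_0,4x_0,\dots$ that do not exceed $v/2$. This gives
$$E\big[(b^\top D'')^2;\,|D''|\le v\big]\gtrsim\sum_xx^2\bar F(x)\gtrsim\int_0^v2x\bar F(x)\,dx=V(v).$$
Thus $\sum_l1_{\mathcal A_l}(b^\top D_l'')^21\{|D_l''|\le v\}$ has mean $\gtrsim kV(v)=\lambda_nv^2$. Its variance is at most $v^2$ times its mean. Chebyshev's inequality proves (ii).

(iii) Fix $\eta<1/2$. Count the indices $l$ for which $\mathcal A_l$ occurs and $D_l''$ satisfies the event in (12), with $b$ in place of $a$ and $x=\eta v$. For large $n$, this count is binomial with mean $\gtrsim k\bar F(\eta v)\gtrsim\eta^{-\alpha}$. Each counted index has $h_l^*\gtrsim\eta v/u\gtrsim\eta s_n$. The constants do not depend on $\eta$, so (iii) follows. ∎

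We also use the Littlewood–Offord inequality in the following form.

**Lemma A.2** (Erdős, 1945). *If at least $r\ge1$ of the real numbers $x_l$ satisfy $|x_l|>\eta$, then $\sum_l\epsilon_lx_l$ lies in any given interval of length $2\eta$ with probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le r^{-1/2}$.*

## Appendix B: Proof of Theorem 5.1

Without a second-order condition, $\widehat S$ may approach $S_0$ arbitrarily slowly. We therefore expand it around a random block diagonal matrix that is unaffected by sign changes.

By equivariance, we may choose coordinates in which $E'$ and $E''$ are coordinate subspaces. Up to a common positive factor,
$$\hat g_l=g(\widehat S,y_l),\qquad g(S,y)=\psi(y^\top S^{-1}y)(\beta^\top S^{-1}y)(\gamma^\top S^{-1}y),$$
where $\beta\in E'$ and $\gamma\in E''$ are nonrandom unit vectors. We let them depend on $n$, which covers the statement about $G_n$. By passing to subsequences, it suffices to treat the cases where $\lambda_n\to\infty$ and where $\lambda_n$ is bounded.

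*The block diagonal solution.* Let $\Pi$ be the projection onto block diagonal symmetric matrices. The measure $H_0$ is concentrated on $E'\cup E''$, so every $M(S)$ is block diagonal. Hence $S_0$ is block diagonal, and $J$ restricts to an invertible map on the range of $\Pi$. If $\Pi O=0$, then $w^\top S_0^{-1}OS_0^{-1}w=0$ on $E'\cup E''$. The derivative of $M$ at $S_0$ in the direction $O$ is then zero, so
$$JO=O\qquad\text{whenever }\Pi O=0. \tag{13}$$

Apply the proof of Proposition 4.1 within the block diagonal matrices. With probability tending to one, the equation $S=\Pi M_n(S)$ has a unique block diagonal solution $\widetilde S$, and $\widetilde S\to S_0$ in probability. Set $\widetilde S=S_0$ if there is no unique solution, or if it lies outside a fixed compact neighbourhood of $S_0$.

Let $\mathcal F$ be generated by all $y_l'$ and $y_l''y_l''^\top$. The equation for $\widetilde S$ involves only these variables, so $\widetilde S$ is $\mathcal F$-measurable. Each $y_l''$ is symmetric and independent of $y_l'$. Given $\mathcal F$, the $y_l''$ are therefore determined up to independent fair signs. The same is true of $g_l:=g(\widetilde S,y_l)$. Write $g=(g_1,\dots,g_N)$.

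*The size of $g$.* For suitable $c_0$ and $c_1$,
$$1\{|y|>c_1\}\lesssim|y|^2\psi(y^\top\widetilde S^{-1}y)\lesssim1\{|y|>c_0\}.$$
Let $a$ and $b$ be the unit vectors along $S_0^{-1}\beta$ and $S_0^{-1}\gamma$. Since $\widetilde S$ is block diagonal and consistent, we have, uniformly in $l$,
$$c\,h_l^*-o_P(1)h_l\le|g_l|\le c'h_l. \tag{14}$$
In both cases, Lemma A.1 gives $|g|=O_P(s_n)$ and $s_n/|g|=O_P(1)$.

*Expansion of the statistic.* Put $O_n=M_n(\widetilde S)-\Pi M_n(\widetilde S)$. Its off-diagonal block is $(p/k)\sum_l\psi(y_l^\top\widetilde S^{-1}y_l)y_l'y_l''^\top$. Averaging over the signs gives
$$E(|O_n|^2\mid\mathcal F)\lesssim k^{-2}\sum_lh_l^2,$$
so $O_n=O_P(s_n/k)$.

With probability tending to one, the map $S-M_n(S)$ equals $0$ at $\widehat S$ and $-O_n$ at $\widetilde S$. By (8), its average derivative on the segment between them converges to $J$. With (13), this gives
$$\widehat S-\widetilde S=O_n+o_P(s_n/k).$$
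Note that $s_n/k\le k^{-1/2}\to0$. Since $\beta^\top\widetilde S^{-1}\gamma=0$, expansion of the inverse yields
$$\sum_l\hat g_l=\frac kp\,\beta^\top\widehat S^{-1}\gamma=-\frac kp\,\beta^\top\widetilde S^{-1}O_n\widetilde S^{-1}\gamma+o_P(s_n)=-\sum_lg_l+o_P(s_n).$$

Near $S_0$, the function $g(S,y)$ is Lipschitz in $S$ uniformly in $y$, and it vanishes for $y$ near zero. Only $O_P(k)$ of the $y_l$ contribute, so
$$|\hat g-g|=O_P\big(\sqrt k\,|\widehat S-\widetilde S|\big)=O_P(s_n/\sqrt k).$$
Put $T_0=\sum_lg_l/|g|$, with $T_0=0$ if $g=0$. We have shown that
$$T_{n,k}=T_0+o_P(1),\qquad\Big|\frac{\hat g}{|\hat g|}-\frac g{|g|}\Big|=o_P(1). \tag{15}$$
Given $\mathcal F$, the law $\mathcal L_n$ of $T_0$ is exactly that of $\sum_l\epsilon_l|g_l|/|g|$.

*Proof of (ii).* If $\lambda_n\to\infty$, then (14) and Lemma A.1(i) give $\max_l|g_l|/|g|\to0$ in probability. By the Berry–Esseen inequality, $\mathcal L_n$ converges to $\mathcal N(0,1)$ in Kolmogorov distance, in probability. Hence $T_{n,k}\Rightarrow\mathcal N(0,1)$.

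If $\lambda_n$ is bounded, then by (14) and Lemma A.1(iii), $\max_l|g_l|/|g|$ is bounded away from zero in probability. On $\{g\ne0\}$,
$$E(T_0^4\mid\mathcal F)=3-2\sum_lg_l^4/|g|^4,$$
so $\limsup_nET_0^4<3$. Since $ET_0^6\le15$, convergence to $\mathcal N(0,1)$ would force $ET_0^4\to3$. So there is no such convergence, and (11) completes the proof of (ii).

*Proof of (i).* In both cases,
$$\lim_{\eta\downarrow0}\limsup_nE\sup_x\mathcal L_n([x-\eta,x+\eta])=0. \tag{16}$$
When $\lambda_n\to\infty$, this follows from the normal approximation. When $\lambda_n$ is bounded, it follows from (14) and Lemmas A.1(iii) and A.2.

Let $\pi_0=\mathcal L_n(\{x:|x|\ge|T_0|\})$. Given $\mathcal F$, the distribution function of $\pi_0$ differs from the uniform one by at most the largest atom of $|T_0|$. By (16), $\pi_0$ is asymptotically uniform.

Given the data, the difference between $\sum_l\epsilon_l\hat g_l/|\hat g|$ and $\sum_l\epsilon_lg_l/|g|$ has second moment $o_P(1)$, by (15). The second sum has conditional law $\mathcal L_n$. Combining this with $T_{n,k}-T_0=o_P(1)$ and (16) gives $\pi_{n,k}-\pi_0\to0$ in probability. ∎
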